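\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\mm}{[\![P]\!]_{\mathit{mm}}}
\newcommand{\gc}{[\![P]\!]_{\mathit{gc}}}
\newcommand{\own}{[\![P]\!]_{\mathit{own}}}
\newcommand{\seg}{\mathtt{seg}}
\newcommand{\nxt}[1]{#1.\mathtt{next}}
\newcommand{\dat}[1]{#1.\mathtt{data}}
\newcommand{\malloc}{\mathtt{malloc}}
\newcommand{\free}[1]{\mathtt{free}(#1)}
\newcommand{\asrt}{\mathtt{assert}\ }
\newcommand{\cond}{\mathit{cond}}
\newcommand{\com}{\mathit{com}}
\newcommand{\act}{\mathit{act}}
\title{Pointer Race Freedom by Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Haziza, Hol\'ik, Meyer, and Wolff showed that a program without pointer races behaves under explicit memory management as it does under garbage collection.
We give a short proof of this guarantee.
Once invalid pointers are erased from the heap, a free removes every trace of its cell, and re-allocation follows the same rule as fresh allocation.
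Naming each cell after the time of its last allocation then gives the required isomorphism.
Like the original proof, we regard the pointer fields of a new cell as invalid until they are written.
If those of fresh cells count as valid, the guarantee holds only up to undefined pointers.
We also show that the two original theorems on checking for races fail as worded.
Both hold, with proofs of a few lines, if a race is counted as soon as a thread is ready to execute the offending command.
\end{abstract}

\section{Introduction}

An allocator that reuses memory makes concurrent programs hard to verify, because a newly allocated cell may still be the target of old pointers.
A garbage collector excludes this.
Haziza, Hol\'ik, Meyer, and Wolff~\cite{HHMW} identified a condition under which the difference does not matter.
A pointer becomes invalid when its target is freed, and a pointer race is a dereference, comparison, or free of an invalid pointer.
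Their main theorem, the PRF guarantee, concerns pointer race free (PRF) programs.
It says that every computation with reuse has a counterpart without reuse that executes the same commands and reaches the same valid heap, up to isomorphism.

We prove the guarantee by studying one computation on its own.
Its \emph{view} is the heap without the invalid pointers and without the data of freed cells.
In the absence of races, the view evolves by three rules.
An assignment copies, a free erases a cell wherever it occurs, and an allocation adds a cell that does not occur.
The rules mention neither validity nor reuse, and they do not depend on what the cells are called.

\begin{example}
Consider $p:=\malloc;\ q:=p;\ \free{p};\ p:=\malloc$, and let the first allocation return $a$.
The second one may return $a$ again, or a fresh cell $c$ with the same data value $d$.
The resulting heaps are not isomorphic, since $p$ and $q$ are equal in only one of them.
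The view, however, is empty after the free.
It ends as $\{p\mapsto a,\ \dat a\mapsto d\}$ in the first case and as $\{p\mapsto c,\ \dat c\mapsto d\}$ in the second.
Comparing $p$ with $q$ would reveal the reuse, but this is a pointer race.
\qed
\end{example}

The statement of the guarantee needs one clarification.
Definition~1 of~\cite{HHMW} makes the pointer selectors of a fresh cell valid, whereas the proof of the guarantee uses that they are invalid (Proposition~1 there, case (Malloc2)).
We adopt the reading used in that proof.
Under the other one the guarantee is false, and we prove a corrected form in Section~\ref{sec:selectors}.

\paragraph{Contributions}
Let $\mm$, $\gc$, and $\own$ be the memory-managed, garbage-collected, and ownership-respecting semantics of a program $P$.
Call a race \emph{pending} if some thread is ready to execute the offending command.
\begin{itemize}
\item[(1)] We prove the PRF guarantee, in the reading above, for the whole language of~\cite{HHMW} and any number of threads (Theorem~\ref{thm:prf}).
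The proof consists of Lemma~\ref{lem:erasure} and Proposition~\ref{prop:replay}.
\item[(2)] We deduce that $\mm$ has a pending race if and only if $\gc$ has one (Theorem~\ref{thm:checkprf}).
For executed races, as in~\cite{HHMW}, the equivalence can fail.
We prove it under a side condition on undefined pointers, and also for allocators that initialize pointer selectors.
\item[(3)] For the strong pointer races of~\cite{HHMW}, we show that $\mm$ has a pending one if and only if $\own$ has (Theorem~\ref{thm:checksprf}).
Here, too, the statement about executed races is false.
\end{itemize}

\paragraph{Related Work}
The programming model, the notions of race, and the guarantees are due to Haziza et al.~\cite{HHMW}.
So is the insight that a freed cell is absent from the valid heap (their Lemma~2), which we reprove within Lemma~\ref{lem:erasure}.
Their proof first develops laws for restricting and updating isomorphic heaps.
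It then rebuilds an isomorphism after each command, with separate calculations for re-allocations, frees, and assignments of valid and of invalid pointers.
We need no such laws, since the isomorphism is given by a formula, and all assignments form one case.

The closest later work is by Meyer and Wolff~\cite{MW19,MW20}.
They keep the valid heaps equal rather than isomorphic, and they elide reuse by replacing a freed address with a fresh one in a computation.
Specialized to the present language, this route has three ingredients: a step lemma for pairs of computations, the absence of freed cells from the valid heap, and a proof that the rewritten history is again a computation with the expected heap, valid pointers, and freed cells.
For us, the first two are one lemma about a single computation.
The third is not needed, because we rename only the current view and never revise the history.
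Their results also cover memory reclamation schemes, which we do not treat.
Recent work on shape analysis~\cite{WGE24} relies on these reductions.

Both devices in our proof are familiar from other settings.
In C, all pointers to an object become indeterminate when its lifetime ends~\cite{Krebbers,Zap}, and some run-time defenses overwrite them at that moment~\cite{DangNull}.
Giving each allocation its own name is standard in block-based memory models~\cite{LB08}, as is invariance under renaming~\cite{AHP18}.

\section{Heap-manipulating Programs}

We recall the model of~\cite{HHMW}.

\subsubsection*{Syntax}
A program $P$ is a finite or infinite set of threads.
Each is a while-program over pointer variables $p,q$ and data variables $x,y$.
A variable is either shared or local to one thread, and no thread mentions the local variables of another.
The commands are
\begin{align*}
\cond ::={}& p=q \mid x=y \mid \neg\cond\\
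\com ::={}& \asrt\cond \mid p:=\malloc \mid \free p\\
&\mid p:=q \mid p:=\nxt q \mid \nxt p:=q\\
&\mid x:=\dat p \mid \dat p:=x \mid x:=\mathtt{op}(x_1,\dots,x_k).
\end{align*}
Here $\mathtt{next}$ ranges over finitely many pointer selectors, and $\mathtt{op}$ over operations on data values.
The commands in the last two lines are the \emph{assignments}.
A command that contains $\nxt p$ or $\dat p$ \emph{dereferences} $p$.

As in~\cite{HHMW}, two properties of the control flow are used.
The commands that a thread is \emph{ready} to execute are determined by the sequence of threads and commands executed so far.
A thread that is ready for an assertion is also ready for its complement.

\subsubsection*{Semantics}
An address is one of infinitely many \emph{cells}, or the value $\seg$ of an undefined pointer.
The \emph{pointer expressions} are the pointer variables and the selectors $\nxt a$ of cells $a$.
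The \emph{data expressions} are the data variables and the selectors $\dat a$.
A \emph{heap} is a partial map from pointer expressions to addresses and from data expressions to data values.
We treat it as a set of \emph{entries} $e\mapsto w$.
A cell $a$ \emph{occurs} in this entry if $w=a$ or if $e$ is a selector of $a$.

A \emph{renaming} of a heap $h$ is an injective partial map $\nu$ from cells to cells that is defined on all cells occurring in $h$.
The heap $\nu(h)$ has $\nu(a)$ in place of each occurrence of $a$, while variables, data values, and $\seg$ are unchanged.
We call $h$ and $\nu(h)$ \emph{isomorphic}.

A \emph{computation} $\tau$ is a finite sequence of actions, and $h_\tau$ is the heap produced by their updates.
The initial action, at position $0$, sets all pointer variables to $\seg$ and all data variables to arbitrary values.
Every further action consists of a thread, a command for which that thread is ready, and an update.
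The following rules say which commands are \emph{enabled} after $\tau$, and with which update.
Let $h=h_\tau$.
\begin{description}
\item[(Asgn)] An assignment is enabled unless it dereferences a variable that holds $\seg$.
It is \emph{resolved} by replacing the dereferenced variable, if there is one, with the cell it holds.
This gives $e:=e'$ for expressions $e,e'$, with update $[e\mapsto h(e')]$, or $x:=\mathtt{op}(x_1,\dots,x_k)$, with update $[x\mapsto\mathtt{op}(h(x_1),\dots,h(x_k))]$.
\item[(Asrt)] An assertion is enabled if its condition holds in $h$, or if it compares two pointers one of which holds $\seg$. It has no update.
\item[(Free)] The command $\free p$ is always enabled and has no update.
If $h(p)$ is a cell, this cell counts as \emph{freed} until an allocation returns it again.
\item[(Malloc1)] The command $p:=\malloc$ may return any cell $a$ that does not occur in $h$.
The update sets $p$ to $a$, $\dat a$ to an arbitrary value, and every $\nxt a$ to $\seg$.
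\item[(Malloc2)] The command $p:=\malloc$ may return any freed cell $a$, with update $[p\mapsto a]$.
\end{description}
The \emph{memory-managed semantics} $\mm$ is the set of all computations.
The \emph{garbage-collected semantics} $\gc\subseteq\mm$ consists of those that do not use (Malloc2).
Cells enter the heap only through (Malloc1), and no entry is ever removed.
Hence the cells occurring in $h_\tau$ are those allocated in $\tau$, and all their selectors have entries.

\section{Pointer Race Freedom}\label{sec:prf}

We first prove the guarantee, then derive a check for its hypothesis, and finally consider other conventions for the selectors of a new cell.

\subsection{PRF Guarantee}

\begin{definition}[Validity]\label{def:valid}
Initially, the \emph{valid} pointer expressions are the pointer variables.
Validity changes only as follows.
\begin{itemize}
\item A pointer assignment that resolves to $e:=e'$ gives $e$ the validity of $e'$, except that $p:=\nxt q$ with $q$ invalid always makes $p$ invalid.
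\item Freeing a cell $a$ invalidates all expressions that hold $a$ and all selectors $\nxt a$.
\item The command $p:=\malloc$ validates $p$.
\end{itemize}
\end{definition}

\begin{definition}[Pointer Race]
A command is \emph{racy} after $\tau$ if it dereferences, frees, or compares a pointer variable that is invalid after $\tau$.
A \emph{pointer race (PR)} is a computation whose last action executes a racy command.
A computation is \emph{PRF} if none of its prefixes, itself included, is a PR.
A semantics is PRF if it contains no PR.
\end{definition}

\begin{definition}[Heap Equivalence]
The \emph{valid heap} of $\tau$ is the restriction of $h_\tau$ to the valid pointer expressions, the data variables, and the data selectors of the cells held by valid pointer expressions.
We write $\tau\approx\sigma$ if $\tau$ and $\sigma$ have the same sequence of threads and commands and isomorphic valid heaps.
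We write $\mm\approx\gc$ if each computation in either set is related by $\approx$ to one in the other.
\end{definition}

\begin{theorem}[PRF Guarantee]\label{thm:prf}
With validity as in Definition~\ref{def:valid}, if $\mm$ is PRF, then $\mm\approx\gc$.
\end{theorem}

Define the \emph{view} $v_\tau$ by deleting from $h_\tau$ the entries of invalid pointer expressions and the data entries of freed cells.
A pointer variable is thus valid exactly if it has an entry in the view.
We let the absence of an entry be copied like a value: if $e'$ has no entry in $v$, then $v[e\mapsto v(e')]$ has none for $e$.

\begin{lemma}[Erasure]\label{lem:erasure}
Along a PRF computation, no freed cell occurs in the view, and each action transforms the view $v$ as follows.
\begin{description}
\item[(V1)] An assignment is resolved and executed as in (Asgn), with $v$ in place of $h$. An assertion has no effect.
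\item[(V2)] If $v(p)$ is a cell, $\free p$ deletes all entries in which this cell occurs. Otherwise it has no effect.
\item[(V3)] The command $p:=\malloc$ returns a cell $a$ that does not occur in $v$. It yields $v[p\mapsto a,\ \dat a\mapsto d]$, where $d$ is the data value of $a$ after the action.
\end{description}
\end{lemma}

\begin{proof}
Initially no cell is freed.
Consider an action that is not racy, taken with heap $h$ and view $v$, and assume inductively that no freed cell occurs in $v$.

(V1) Assertions change nothing.
If an assignment dereferences a variable, that variable is valid, so it holds the same cell in $v$ as in $h$.
This cell occurs in $v$, hence is not freed, and so its data entry belongs to $v$.
The assignment therefore resolves in $v$ as in $h$, and all data entries that it reads or writes lie in $v$.
A pointer assignment $e:=e'$ gives $e$ both the value and the validity of $e'$, which yields $v[e\mapsto v(e')]$.
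No new cell enters the view.

(V2) Since $p$ is valid, $v(p)=h(p)$.
If this is $\seg$, nothing changes.
If it is a cell $a$, the action invalidates precisely the pointer entries in which $a$ occurs, and $\dat a$ leaves the view because $a$ is now freed.
In particular, $a$ no longer occurs.

(V3) Under (Malloc1), $a$ does not occur in $h$, and its pointer selectors are invalid because they were never assigned.
Under (Malloc2), $a$ is freed, so it does not occur in $v$, and its pointer selectors keep their values and their validity.
In both cases these selectors stay out of the view.
Afterwards $p$ is valid and $a$ is not freed, which gives the stated update.
The only cell that enters the view is $a$.
\qed
\end{proof}

Fix distinct cells $c_1,c_2,\dots$ and, for each cell $a$ allocated in $\tau$, put
\[
\nu_\tau(a):=c_i,\qquad\text{where $i$ is the position of the last allocation of $a$ in $\tau$.}
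\]
An action allocates at most one cell, so $\nu_\tau$ is injective and hence a renaming of $v_\tau$.

\begin{proposition}\label{prop:replay}
For every PRF computation $\tau\in\mm$, there is a PRF computation $\sigma\in\gc$ with the same sequence of threads and commands and with $v_\sigma=\nu_\tau(v_\tau)$.
\end{proposition}

\begin{proof}
We copy the initial action and then replay $\tau$, letting an allocation at position $i$ return $c_i$.
Suppose that $\sigma$ has been built for $\tau$, and that $\tau.\act$ is PRF with $\act$ at position $i$.
Since $v_\sigma=\nu_\tau(v_\tau)$, the two computations agree on the data variables, on which pointer variables are valid, and on which of the valid ones hold $\seg$ or are equal.
So the command of $\act$ is ready, enabled, and not racy after $\sigma$ as well.
Lemma~\ref{lem:erasure} describes its effect on both sides.

If the command is not an allocation, then $\nu_{\tau.\act}=\nu_\tau$.
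Rules (V1) and (V2) only look up, copy, and compare cells, so they commute with a renaming.
The equation is preserved.

If $\act$ executes $p:=\malloc$ and obtains $a$ with data value $d$, let $\sigma$ obtain $c_i$ with data value $d$.
Rule (Malloc1) permits this, as $\sigma$ has allocated only cells $c_j$ with $j<i$.
The renaming changes only at $a$, which does not occur in $v_\tau$.
By (V3), both sides of the equation receive the update $[p\mapsto c_i,\ \dat{c_i}\mapsto d]$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:prf}]
A computation in $\gc$ is matched by itself.
For $\tau\in\mm$, take $\sigma$ from Proposition~\ref{prop:replay}.
By Lemma~\ref{lem:erasure}, no valid pointer holds a freed cell.
In both computations, the valid heap is therefore the view without the data entries of those cells that no pointer in the view holds.
This deletion commutes with $\nu_\tau$, so $\tau\approx\sigma$.
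\qed
\end{proof}

\subsection{Checking PRF}

A race is \emph{pending} after $\tau$ if some thread is ready to execute a command that is racy after $\tau$.
Every PR is preceded by a pending race, so a semantics without pending races is PRF.
The converse can fail, since the racy command may be blocked by a segfault.

\begin{theorem}[Checking PRF]\label{thm:checkprf}
(i) A race is pending after some computation in $\mm$ if and only if one is pending after some computation in $\gc$.

(ii) Assume that no PRF computation in $\gc$ leaves a thread ready to dereference an invalid variable that holds $\seg$.
Then $\mm$ is PRF if and only if $\gc$ is PRF.
\end{theorem}

\begin{proof}
As $\gc\subseteq\mm$, it suffices to transfer races from $\mm$ to $\gc$.
A shortest $\tau\in\mm$ with a pending race is PRF.
Proposition~\ref{prop:replay} gives a PRF computation $\sigma\in\gc$ with the same ready commands and the same valid variables.
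The race is thus pending after $\sigma$, which proves~(i).
For~(ii), we extend $\sigma$ to a PR.
A racy free is enabled, and so is a racy dereference, by the assumption.
Of a racy assertion and its equally racy complement, at least one is enabled.
\qed
\end{proof}

Theorem~2 of~\cite{HHMW} is Part~(ii) without the assumption.
The assumption cannot be dropped, whether or not the selectors of fresh cells are valid.

\begin{example}
Consider the program
\[
p:=\malloc;\ \ \nxt p:=p;\ \ \free p;\ \ p:=\malloc;\ \ q:=\nxt p;\ \ q:=\nxt q.
\]
If the cell is reused, the fifth command makes $q$ an invalid pointer to it.
The sixth command is then enabled and racy, so $\mm$ is not PRF.
Under garbage collection, the first five commands are not racy and leave $\seg$ in $q$.
The sixth is never executed, so $\gc$ is PRF.
\qed
\end{example}

\subsection{Uninitialized Selectors}\label{sec:selectors}

Suppose that all pointer expressions are valid initially, as printed in~\cite[Definition~1]{HHMW}.
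Then Theorem~\ref{thm:prf} fails for the PRF program
\[
p:=\malloc;\ \ \free p;\ \ p:=\malloc.
\]
With reuse, the final valid heap has no entry for a pointer selector.
Without reuse, it contains $\nxt c\mapsto\seg$, where $c$ is the second cell.
Entries that hold $\seg$ are the only obstacle.

\begin{proposition}\label{prop:printed}
Let all pointer expressions be valid initially, and let $\mm$ be PRF in this sense.
Then $\mm\approx\gc$ holds if the entries with value $\seg$ are omitted from valid heaps.
\end{proposition}

Alternatively, every allocation may reset the pointer selectors, as it does in~\cite{MW19,MW20}.
Then Theorems~1 and~2 of~\cite{HHMW} both hold in their original wording.

\begin{proposition}\label{prop:init}
Let both allocation rules set the pointer selectors of the returned cell to $\seg$ and validate them.
Then $\mm$ is PRF if and only if $\gc$ is PRF, and in this case $\mm\approx\gc$.
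\end{proposition}

Appendix~\ref{app:prf} lists the few changes to the proofs.

\section{Strong Pointer Race Freedom}\label{sec:sprf}

Lock-free code often compares invalid pointers and reads through them on purpose.
For such code, Haziza et al.\ introduce a more tolerant notion of race and a semantics based on ownership.
We show that pending races give a checking theorem here as well.
Section~\ref{sec:prf} does not depend on what follows.

\subsection{SPRF Guarantee}

A command is \emph{strongly racy} if it frees or writes through an invalid variable, or if it compares or dereferences a \emph{strongly invalid} variable.
Strong invalidity marks values that were read through invalid pointers~\cite[Definition~5]{HHMW}.
Our two theorems hold however it is defined.
Example~\ref{ex:sprf} uses only that nothing is strongly invalid before the first such read.
\emph{Strong pointer races (SPR)}, \emph{SPRF}, and \emph{pending} strong races are defined as before, with strongly racy commands in place of racy ones.

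\begin{definition}[Ownership]
A thread $t$ comes to \emph{own} a cell $a$ by allocating it into a variable local to $t$.
It loses ownership of $a$ when
\begin{description}
\item[(O1)] $t$ frees $a$ through a valid variable,
\item[(O2)] an assignment by $t$ makes a shared variable a valid pointer to $a$,
\item[(O3)] an assignment $p:=\nxt q$ by any thread, where $t$ does not own the cell held by $q$, makes $p$ a valid pointer to $a$, or
\item[(O4)] $t$ executes $\asrt p=q$, where $p$ holds $a$ and one of $p,q$ is invalid.
\end{description}
An action \emph{violates ownership} if it frees or writes through a variable $q$ whose cell is owned by a thread to which $q$ is not local.
The \emph{ownership-respecting semantics} $\own$ consists of the computations in $\mm$ without such an action.
\end{definition}

\begin{lemma}\label{lem:own}
Every SPRF computation in $\mm$ belongs to $\own$.
\end{lemma}

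The argument is that of~\cite[Lemmas~5 and~6]{HHMW}, and Appendix~\ref{app:sprf} carries it out in full.
Their second guarantee is an immediate consequence.

\begin{theorem}[SPRF Guarantee]
If $\mm$ is SPRF, then $\mm=\own$.
\end{theorem}

\subsection{Checking SPRF}

\begin{theorem}[Checking SPRF]\label{thm:checksprf}
A strong race is pending after some computation in $\mm$ if and only if one is pending after some computation in $\own$.
\end{theorem}

\begin{proof}
A shortest computation in $\mm$ with a pending strong race is SPRF, so it lies in $\own$ by Lemma~\ref{lem:own}.
The converse follows from $\own\subseteq\mm$.
\qed
\end{proof}

The proof of Theorem~4 in~\cite{HHMW} opens with the same minimality argument.
It goes on to move the racy action itself into $\own$, in order to conclude that $\mm$ is SPRF whenever $\own$ is.
This conclusion does not hold in general.

\begin{example}\label{ex:sprf}
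Take one thread with local variables $p,r,s$ and a shared variable $g$:
\begin{align*}
&r:=\malloc;\ \ \free r;\ \ s:=\malloc;\\
&\mathtt{if}\ (r=s)\ \{\ p:=\malloc;\ \ \nxt s:=p;\ \ g:=\nxt r;\ \ \free g\ \}.
\end{align*}
The branch is entered exactly if the second allocation reuses the first cell.
Then $p$ receives a fresh cell $a$, which the thread owns.
The read through $r$ makes $g$ an invalid pointer to $a$, so neither (O2) nor (O3) applies and $a$ stays owned.
No command up to this point is strongly racy.
The final $\free g$ is strongly racy, but it also violates ownership.
Hence $\own$ is SPRF and $\mm$ is not.
No uninitialized selector is read, so the example applies under all conventions of Section~\ref{sec:selectors}.
\qed
\end{example}

\section{Conclusion}

In a PRF computation, a freed cell leaves no trace in the view.
The PRF guarantee follows from this fact and one explicit renaming, provided the pointer selectors of fresh and of reused cells are treated alike.
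The checking theorems follow by taking a shortest computation with a pending race.
An analysis that relies on them should test each ready command for a race before it discards the command as a segfault or an ownership violation.

\begin{thebibliography}{9}

\bibitem{AHP18}
A.~Azevedo de Amorim, C.~Hri\c{t}cu, and B.~C. Pierce.
The meaning of memory safety.
In \emph{POST}, 2018. arXiv:1705.07354.

\bibitem{HHMW}
F.~Haziza, L.~Hol\'ik, R.~Meyer, and S.~Wolff.
Pointer race freedom.
In \emph{VMCAI}, 2016.
All references are to the technical report FIT-TR-2015-05, arXiv:1511.00184.

\bibitem{Krebbers}
R.~Krebbers.
A formal C memory model for separation logic.
arXiv:1509.03339, 2015.

\bibitem{DangNull}
B.~Lee, C.~Song, Y.~Jang, T.~Wang, T.~Kim, L.~Lu, and W.~Lee.
Preventing use-after-free with dangling pointers nullification.
In \emph{NDSS}, 2015.

\bibitem{LB08}
X.~Leroy and S.~Blazy.
Formal verification of a C-like memory model and its uses for verifying program transformations.
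\emph{J. Autom. Reasoning}, 41(1), 2008.

\bibitem{Zap}
P.~E. McKenney, M.~Michael, and P.~Sewell.
Pointer lifetime-end zap.
ISO/IEC JTC1/SC22/WG14 N2369, 2019.

\bibitem{MW19}
R.~Meyer and S.~Wolff.
Decoupling lock-free data structures from memory reclamation for static analysis.
\emph{Proc. ACM Program. Lang.}, 3(POPL), Article 58, 2019. arXiv:1810.10807.

\bibitem{MW20}
R.~Meyer and S.~Wolff.
Pointer life cycle types for lock-free data structures with memory reclamation.
\emph{Proc. ACM Program. Lang.}, 4(POPL), Article 68, 2020. arXiv:1910.11714.

\bibitem{WGE24}
S.~Wolff, E.~Gupta, Z.~Esen, H.~Hojjat, P.~R\"ummer, and T.~Wies.
Arithmetizing shape analysis.
arXiv:2408.09037, 2024.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:selectors}}\label{app:prf}

\begin{proof}[of Proposition~\ref{prop:printed}]
Omit the entries with value $\seg$ from views as well.
Lemma~\ref{lem:erasure} remains true.
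In (V1), a dereferenced variable is valid and holds a cell, so it still has an entry, and a pointer assignment still copies both value and validity.
In (V2), a valid variable without an entry holds $\seg$, and freeing it has no effect.
In (V3), the pointer selectors set by (Malloc1) now stay out of the view because they hold $\seg$.

In Proposition~\ref{prop:replay}, only the claim that the next command is enabled and not racy after $\sigma$ needs a new argument.
By hypothesis, no ready and enabled command is racy.
Frees and allocations are always enabled.
A dereferenced variable has an entry in $v_\tau$, hence in $v_\sigma$, and so holds a cell after $\sigma$.
The pointer variables of an assertion are valid after $\sigma$, because the assertion or its complement is enabled.
In both computations they therefore hold $\seg$ exactly if they have no entry, and $v_\sigma=\nu_\tau(v_\tau)$ shows that the assertion is enabled after $\sigma$.
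The passage from views to valid heaps is as in Theorem~\ref{thm:prf}.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:init}]
Under either allocation rule, the update in (V3) now also sets every $\nxt a$ to $\seg$.
In Proposition~\ref{prop:replay}, both sides accordingly receive the entries $\nxt{c_i}\mapsto\seg$.
The rest of the proofs of Theorems~\ref{thm:prf} and~\ref{thm:checkprf} is unchanged.

It remains to discharge the assumption of Theorem~\ref{thm:checkprf}(ii).
We claim that, in a PRF computation, an expression holding $\seg$ is valid unless it is a selector of a freed cell.
This is true initially.
An allocation validates all pointer selectors of its cell.
A free invalidates only expressions that hold the freed cell or are selectors of it.
A pointer assignment copies value and validity from a variable or from a selector of a cell in the view, and such a cell is not freed by Lemma~\ref{lem:erasure}.
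So the claim holds, and no invalid variable holds $\seg$.
\qed
\end{proof}

\section{Proofs in Section~\ref{sec:sprf}}\label{app:sprf}

\begin{proof}[of Lemma~\ref{lem:own}]
We show two invariants of SPRF computations.
\begin{itemize}
\item[(a)] A freed cell is neither owned nor held by a valid pointer expression.
\item[(b)] A valid variable that holds a cell owned by $t$ is local to $t$.
\end{itemize}
Both hold initially, and assertions can only reduce ownership.

Let $p:=\malloc$ return $a$.
Beforehand, $a$ is neither owned nor held by a valid pointer, by freshness or by~(a).
Afterwards, $a$ is not freed, $p$ is the only valid pointer to it, and it is owned only if $p$ is local to the owner.

Let $\free p$ free a cell $a$.
This invalidates all pointers to $a$.
The variable $p$ was valid, as the computation is SPRF.
If $t$ owned $a$, then $p$ is local to $t$ by~(b).
So $t$ executes the command and loses $a$ by (O1).

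An assignment preserves~(a), since its target becomes valid only if its source is valid.
For~(b), suppose that a thread $t'$ makes $p$ a valid pointer to a cell $a$ owned by $t$, where $p$ is not local to $t$.
If $t'=t$, then $p$ is shared and $t$ loses $a$ by (O2).
Otherwise the command is $p:=q$ or $p:=\nxt q$, where $q$ is valid and not local to $t$.
By~(b), $t$ does not own the cell held by $q$.
This rules out $p:=q$, and $t$ loses $a$ by (O3).

Finally, an SPRF computation frees and writes only through valid variables.
By~(b), none of these actions violates ownership.
\qed
\end{proof}

\end{document}
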